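# Can Path Patching Replace Joint Patching? Treks and the Visibility of Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Path patching replaces one component's output and lets the experimenter choose which connections carry the change. Suppose two heads interact. Can such experiments reveal the interaction, or must both heads be patched at once? With one coordinate per head, a single connection suffices. We show that for outputs of width $n$ and affine connections, the answer depends on the number of *treks* between the heads, that is, pairs of otherwise disjoint paths from a common ancestor. With one trek, $n(n-1)/2$ of the $n^2$ bilinear interactions are invisible. With two, generically none is invisible, but for all invertible weights some interaction is at least $cn^2/(1+n\log\kappa)$ times more visible under joint patching. Here $\kappa$ is the condition number of the loop formed by the treks, and the rate is optimal. With three or more treks and random orthogonal weights, the worst ratio is asymptotically at most $9+6\sqrt2$, with equality for three. Finally, $d$ incoming edges per site generically let a single source determine every mechanism of degree $d$ at any width, while $d-1$ need not.

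## 1 Introduction

Circuits in language models are commonly traced by path patching [3, 7, 17]. The experimenter changes the output of one component, a *site*, passes the change along selected edges, and holds every other edge at its clean value. Suppose a later attention score takes its query from head $A$ and its key from head $B$. The effect of $B$ then depends on the state of $A$. Could path patching at $A$, at $B$ or upstream of them determine that dependence?

The question matters because a circuit explanation reuses measured effects in contexts where other heads have changed. Kadu, Kalyanasundaram and Krishnan [9] analyse such reuse through the *blind space* of an experiment, the hypotheses that vanish on all states it reaches. They describe each site by one coordinate. On a nonflat affine edge, they show that recomputing $B$ and clamping $B$ miss different interactions, and that the pooled designs miss no quadratic. This suggests that control over edges could substitute for joint patching. We determine when it does if sites keep their full vector outputs.

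**Contributions.** (i) The quadratic blind space of path patching for every acyclic circuit, width and choice of affine weights (§3). (ii) The optimal rate at which evidence from two treks weakens with width, and the exact limiting strength of evidence from three random treks (§4). (iii) A sharp in-degree condition under which one source resolves all polynomials of degree $d$ (§5).

Two heads already show why width matters. Let $a,b\in\mathbb R^n$ be their deviations from the clean outputs, and let the edge copy $a$ to $b$. Every path-patching state has $a=0$, $b=0$ or $b=a$. The scores $a^\top Wb$ and $b^\top Wa$ agree on all these states, so the readouts cannot tell which head supplies the query. For $n=1$ the two scores are the same function, and a scalar chart hides the ambiguity.

**Related work.** Blind spaces, energy ratios and the transport contrast are taken from [9], which builds on algebraic experimental design [12]. Vaidyanathan et al. [15] decompose patching estimands into interaction terms, whereas we ask which interactions a whole family of experiments determines. Identity (1) below is Wright's path-tracing rule [18] in its simple-trek form [13]. The two-trek case rests on the equation $KL=L^\top K$, whose solutions are all symmetric exactly when no eigenvalue of $L$ has two independent eigenvectors [14]. We prove that every large, well-conditioned matrix nearly has such an eigenvalue. This differs from Wilkinson's problem, which asks only for a nearby multiple eigenvalue [1]. The three-trek estimate is related to quantum expansion [2, 8], and we prove it by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [4, 5].

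## 2 Which states path patching reaches

A *circuit* has sites $1,\dots,k$ and edges directed from lower to higher indices. Parallel edges are allowed. The state $z_j\in\mathbb R^n$ is the deviation of site $j$ from its clean output, and each edge $e$ carries a real matrix $M_e$.

**Definition 1 (Path patching; blind space).** An intervention consists of a source $s$, a donor $u\in\mathbb R^n$ and a set $H$ of open edges. It produces the state
$$z_s=u,\qquad z_j=\sum_{e=(i\to j)\in H}M_ez_i\quad(j\ne s).$$
Let $\Pi$ be the family of all such interventions. Its blind space $N(\Pi,\mathcal P_{\le d})$ consists of the polynomials in $z$ of degree at most $d$ that vanish on all these states.

Opening every edge gives ordinary single-site patching. Closing all edges into a site clamps it. A property holds for *generic* weights if it holds outside the zero set of a nonzero polynomial in the weights.

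A quadratic hypothesis has the form
$$f(z)=\sum_jf_j(z_j)+\sum_{i<j}z_i^\top W_{ij}z_j .$$
With the other sites held fixed, moving site $i$ by $x$ changes the effect of moving site $j$ by $y$ by exactly $x^\top W_{ij}y$. This is the transport contrast of [9]. Deciding whether effects carry over therefore amounts to determining $W_{ij}$.

**Definition 2 (Trek).** A trek $\tau$ between sites $i<j$ is a pair of directed paths from a site $\operatorname{top}(\tau)$ to $i$ and to $j$ that share no other site. The path to $i$ may have length zero. Write $P_\tau$ and $Q_\tau$ for the composite matrices of the two paths, and $T$ for the number of treks between $i$ and $j$.

## 3 Treks decide which interactions are invisible

Each trek reveals the symmetric part of an interaction, in the coordinates of its top, and path patching reveals nothing else. For an interaction $W$ between $i$ and $j$, put $X_\tau=P_\tau^\top WQ_\tau$. All proofs are in Appendix B.

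**Theorem 3 (Trek theorem).** For any weights, a quadratic $f$ is blind to path patching if and only if $\sum_jf_j=0$ and $P_\tau^\top W_{ij}Q_\tau$ is skew-symmetric for every pair $i<j$ and every trek $\tau$ between them. The blind space is thus a direct sum over pairs. A pair contributes dimension

- $n^2$ if $T=0$;
- $n(n-1)/2$ if $T=1$ and the weights are invertible;
- $0$ if $T\ge2$ and the weights are generic.

Two facts drive the proof. First, four readouts isolate $u^\top X_\tau u$, for any trek $\tau$ and any $u$. Second, every path-patching state satisfies
$$z_i^\top Wz_j=\sum_{\tau\subseteq H}z_{\operatorname{top}(\tau)}^\top X_\tau\, z_{\operatorname{top}(\tau)}.\tag{1}$$
Opening a larger set of edges therefore only adds up single-trek measurements.

For two heads of width $64$ joined by one invertible trek, $2016$ of the $4096$ interaction dimensions are invisible.

## 4 Two treks give weak evidence, and three can give stable evidence

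A visible interaction may still be too faint to measure. We compare path patching with a joint design that gives each site the same distribution of states, following the range-matching advice of [9].

Assume the weights are invertible. Choose a trek uniformly, and let $u,u'$ be independent standard Gaussian vectors. Path patching sets $(z_i,z_j)=(P_\tau u,Q_\tau u)$. The matched joint design sets $(z_i,z_j)=(P_\tau u,Q_\tau u')$. The mean squares of $z_i^\top Wz_j$ under the two designs are
$$E_\Pi(W)=\frac1T\sum_\tau\mathcal E(X_\tau),\qquad E_J(W)=\frac1T\sum_\tau\|X_\tau\|^2,$$
where $\|\cdot\|$ is the Frobenius norm, $\operatorname{Sym}X=(X+X^\top)/2$, and
$$\mathcal E(X)=2\|\operatorname{Sym}X\|^2+|\operatorname{tr}X|^2 .$$
The worst energy ratio is $r_{\max}=\sup_{W\ne0}E_J(W)/E_\Pi(W)$.

When $T=2$, going out along one trek and back along the other gives the *loop matrix*
$$L=P_2^{-1}P_1Q_1^{-1}Q_2 .$$

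**Theorem 4 (Two treks).** There are absolute constants $c,C>0$ such that the following holds for $n\ge2$, $\kappa\ge1$ and
$$\Phi=\frac{n^2}{1+n\log\kappa}.$$

1. Suppose $T=2$ and $L$ has spectral condition number at most $\kappa$. Then some $W\ne0$ of rank at most $4$ has $X_1$ skew-symmetric and $\|X_2\|^2\ge c\Phi\,\mathcal E(X_2)$. In particular, $r_{\max}\ge c\Phi$.
2. If $\kappa\le e^n$, some four-site circuit satisfies these hypotheses and has $r_{\max}\le C\Phi$.

The best possible ratio is therefore of order $n^2$ for orthogonal weights and of order $n$ for any fixed $\kappa>1$. A bounded ratio requires an exponentially ill-conditioned loop. For orthogonal weights the proof gives $r_{\max}\ge(n/\pi-1)^2/4$ when $n\ge7$, which exceeds $10^4$ at width $768$.

Choosing donor directions deliberately does not help. Since $X_2$ has rank at most $4$, some unit vectors satisfy $(u^\top X_2u')^2\ge\|X_2\|^2/4$. Every unit vector satisfies $(u^\top X_2u)^2\le\mathcal E(X_2)/2$.

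A third trek removes the dependence on width.

**Theorem 5 (Three or more treks).** Fix a circuit and a pair of sites with $T\ge3$. Let the weights be independent Haar orthogonal matrices, and let $n\to\infty$. For every $\varepsilon>0$, with probability tending to one,
$$r_{\max}\le9+6\sqrt2+\varepsilon .$$
If $T=3$, or if the treks are edge-disjoint, then
$$r_{\max}\longrightarrow\frac{T}{T-2\sqrt{T-1}}\qquad\text{in probability.}$$

The limit is about $17.5$ for three treks and about $7.5$ for four edge-disjoint ones. Orthogonal edges transmit every direction at full strength, so the difference between two and three treks comes from the wiring.

## 5 At degree $d$, a site with $d$ incoming edges needs no patch of its own

Switching $d$ incoming edges gives a site at most $2^d$ values for each upstream state, however wide the site is. As the donor varies, this turns out to be enough.

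**Theorem 6 (In-degree theorem).** Let $d\ge2$, and let $S$ be a set of sites containing $s$. Suppose each site in $S\setminus\{s\}$ has at least $d$ incoming edges from $s$ or descendants of $s$. Then, for every $n$ and generic weights, no nonzero polynomial of degree at most $d$ in $(z_j)_{j\in S}$ vanishes on all path-patching states with source $s$.

The number $d$ is optimal. For two sites joined by $d-1$ parallel edges with any weights, the blind space occupies at least a fraction $\frac12-2^{-d}-o(1)$ of $\mathcal P_{\le d}$ as $n\to\infty$.

In a circuit where each of $k>d$ sites feeds all later ones, take $S=\{1,d+1,\dots,k\}$. The generic blind fraction of the whole class is then at most
$$1-\binom{n(k-d+1)+d}{d}\Big/\binom{nk+d}{d}\le1-\Bigl(1-\frac{d-1}{k}\Bigr)^d\le\frac{d(d-1)}k .$$
For scalar single-site patching, the blind fraction tends to one as $k$ grows [9]. With control over edges it tends to zero, uniformly in the width, although each run still uses one donor.

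**Remark 7 (Nonlinear edges).** Consider a differentiable circuit whose edge Jacobians at the clean state are the $M_e$. The donor $tu$ produces the state $tz+o(t)$, with $z$ as in Definition 1. The lowest-degree part of a blind polynomial is therefore blind for the linearised circuit. So whenever the linearisation has no blind polynomial of degree at most $d$, neither does the nonlinear circuit.

Curvature may expose an interaction that the linearisation misses, but it need not. In uncentred coordinates, take the normalisation edge $b=Ma/\sqrt{\|a\|^2+\epsilon}$, with $M$ invertible and clean state $(a_0,b_0)$. If $K$ is skew-symmetric and $Ka_0=0$, then $(a-a_0)^\top KM^{-1}(b-b_0)$ vanishes on every path-patching state. A nonzero such $K$ exists for $n\ge3$. Blindness then appears by degree $2$, compared with degree $5$ on the scalar normalisation slices of [9].

## 6 Recommendations for designing path-patching experiments

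1. Before claiming that an effect carries over, count the treks between the two sites that the experiment switches separately.
2. With fewer than three, patch the pair jointly. With exactly two, Appendix B.2 constructs a weakly constrained interaction from the loop matrix, without readouts.
3. With three or more, evaluate $E_J/E_\Pi$ on the measured Jacobians. It is a ratio of explicit quadratic forms.

**Scope and limitations.** We report no experiments on trained models. Trained or tied weights need not be generic, and Theorem 5 concerns random weights. The criterion in Theorem 3 and the lower bound in Theorem 4 need neither assumption. Donors range over all of $\mathbb R^n$. Each site takes one value per run, so we do not cover interventions that recompute a separate copy of a site for each outgoing path [7]. Theorem 6 gives the best uniform in-degree condition, but it does not characterise all circuits with zero blind space or bound their energy ratios.

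**Conclusion.** Whether path patching can replace joint patching depends on the wiring. For a pair of wide sites, one trek hides almost half of the interaction, two reveal it only weakly, and three random treks reveal it up to a constant factor.

## References

1. R. Alam, S. Bora, R. Byers, M. Overton. Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components. *Linear Algebra Appl.* 435, 2011.
2. C. Bordenave, B. Collins. Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations. arXiv:2012.08759.
3. A. Conmy et al. Towards automated circuit discovery for mechanistic interpretability. NeurIPS, 2023.
4. C.-F. Chen, J. Garza-Vargas, J. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.
5. C.-F. Chen, J. Garza-Vargas, R. van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.
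6. B. Collins, S. Matsumoto. On some properties of orthogonal Weingarten functions. arXiv:0903.5143.
7. N. Goldowsky-Dill, C. MacLeod, L. Sato, A. Arora. Localizing model behavior with path patching. 2023.
8. M. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A* 76, 2007.
9. A. Kadu, A. Kalyanasundaram, A. Krishnan. What can activation patching actually establish? Reachable-state geometry and the limits of mechanistic evidence. arXiv:2611.39166.
10. H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.* 92, 1959.
11. M. Magee, D. Puder. Matrix group integrals, surfaces, and mapping class groups II: O(n) and Sp(n). arXiv:1904.13106.
12. G. Pistone, H. Wynn. Generalised confounding with Gröbner bases. *Biometrika* 83, 1996.
13. S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.
14. O. Taussky, H. Zassenhaus. On the similarity transformation between a matrix and its transpose. *Pacific J. Math.* 9, 1959.
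15. S. Vaidyanathan, D. Arbour, A. Mueller, S. Niekum, D. Jensen. The curse of multiple mediators: hidden interaction effects in activation patching. arXiv:2606.27510.
16. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
17. K. Wang et al. Interpretability in the wild: a circuit for indirect object identification in GPT-2 small. ICLR, 2023.
18. S. Wright. The method of path coefficients. *Ann. Math. Statist.* 5, 1934.

## Appendix A. Status of the claims

| Claim | Weights | Status |
|---|---|---|
| Trek criterion for quadratic blindness | arbitrary | proved, B.1 |
| Two treks force $r_{\max}\ge c\Phi$, and the rate is attained | invertible | proved, B.2 |
| Three treks give $r_{\max}\to9+6\sqrt2$ | Haar orthogonal | proved using [6, 10, 11], B.3 |
| In-degree $d$ resolves degree $d$ | generic | proved, B.4 |

## Appendix B. Proofs

### B.1 Theorem 3

*Identity (1).* The state $z_j$ is the sum, over open paths from $s$ to $j$, of the path matrix applied to $u$. Hence $z_i^\top Wz_j$ is a sum over pairs of open paths from $s$ to $i$ and to $j$. Cut each pair at its last common site $v$. The suffixes form an open trek with top $v$, and the prefixes are two arbitrary open paths from $s$ to $v$. By acyclicity this is a bijection. Summing over the prefixes gives $z_v^\top X_\tau z_v$. This proves (1), and with it the sufficiency of the criterion.

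*Necessity.* Let $f$ be blind. The states with $H=\emptyset$ give $\sum_jf_j=0$.

Open only the edges of a trek $\tau$ between $i<j$, and patch its top with $u$. The resulting state $z$ has $z_i=P_\tau u$ and $z_j=Q_\tau u$. The states obtained from $z$ by zeroing $z_i$, $z_j$ or both are also reachable:

- To zero $z_j$, close the last edge of its path.
- If $i$ is not the top, zero $z_i$ in the same way.
- If $i$ is the top, zero $z_i$ by moving the source to the next site on the path to $j$, with the value that site had in $z$.

These operations combine. When the new source is $j$ itself, zeroing both gives the zero state. The alternating sum of $f$ over the four states is $z_i^\top W_{ij}z_j=u^\top X_\tau u$. It vanishes for all $u$, so $X_\tau$ is skew-symmetric.

*Dimensions.* The cases $T=0$ and $T=1$ are immediate. If $T\ge2$, choose two treks and an edge $e$ lying in exactly one of them. Put $M_e=D=\operatorname{diag}(1,\dots,n)$, and put $I$ on all other edges. A blind $W$ is then skew-symmetric, and so is $DW$ or $WD$. Thus $(a-b)W_{ab}=0$ for all $a,b$, and $W=0$. The criterion is a linear system whose coefficients are polynomial in the weights. It has full column rank at this point, and therefore generically. ∎

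### B.2 Theorem 4

We first find two orthogonal approximate eigenvectors with a common eigenvalue. Two nearby eigenvalues would not suffice, because their eigenvectors may be nearly parallel.

**Lemma 8.** Let $n\ge2$, and let $G\in\mathbb C^{n\times n}$ be invertible with condition number at most $\kappa$. Let $\sigma_1(\zeta)\le\sigma_2(\zeta)\le\cdots$ be the singular values of $G-\zeta I$, and put $\delta=\inf_{\zeta\ne0}\sigma_2(\zeta)/|\zeta|$. Then
$$n\delta^2\le24(\log\kappa+2\delta),\qquad\text{and hence}\qquad\delta^2\le\frac{48\log\kappa}{n}+\frac{48^2}{n^2}.$$

*Proof.* We count eigenvalues with the Laplacian of $\log\sigma_1$. Letting $\zeta\to\infty$ shows that $\delta\le1$, and we may assume $\delta>0$. Put $A=G-\zeta I$, $\lambda_a=\sigma_a^2$ and $\psi=\sigma_1/|\zeta|$.

On the open set $U=\{\zeta\ne0:\psi<\delta\}$, the eigenvalue $\lambda_1$ of $A^*A$ is simple. So $\lambda_1$ and its spectral projection $E$ are smooth there. The positive function $\lambda_2\cdots\lambda_n=\det(A^*A+(1-\lambda_1)E)$ is smooth as well. Since
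$$\log\psi=\log|\det A|-\log|\zeta|-\tfrac12\log(\lambda_2\cdots\lambda_n),$$
we have $\Delta\log\psi=2\pi\nu+F$ on $U$. Here $F$ is smooth, and $\nu$ counts the $n$ eigenvalues of $G$, all of which lie in $U$.

To bound $F$, take orthonormal singular vectors with $Av_a=\sigma_au_a$. The Wirtinger derivatives of $A^*A$ are $\partial(A^*A)=-A^*$, $\bar\partial(A^*A)=-A$ and $\partial\bar\partial(A^*A)=I$. The perturbation formulas for a simple eigenvalue [16] give
$$|\partial\lambda_1|^2=\lambda_1|\langle u_1,v_1\rangle|^2,\qquad
\partial\bar\partial\lambda_1=1-\sum_{a\ge2}\frac{\lambda_1|\langle v_a,u_1\rangle|^2+\lambda_a|\langle u_a,v_1\rangle|^2}{\lambda_a-\lambda_1}.$$
Substitute $1=\sum_{a\ge1}|\langle u_a,v_1\rangle|^2$. Away from the eigenvalues of $G$, this yields
$$F=2\,\partial\bar\partial\log\lambda_1=-2\sum_{a\ge2}\frac{|\langle v_a,u_1\rangle|^2+|\langle u_a,v_1\rangle|^2}{\lambda_a-\lambda_1}\ge-\frac4{\lambda_2-\lambda_1}.$$

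Let $\Omega=\{\psi<\delta/2\}$. On $\Omega$ we have $\lambda_2-\lambda_1\ge\frac34\delta^2|\zeta|^2$. Since $\sigma_1$ is $1$-Lipschitz, we also have $|\nabla\psi|\le(1+\psi)/|\zeta|\le3/(2|\zeta|)$ almost everywhere on $\Omega$. By the triangle inequality, $\Omega$ lies in the annulus
$$\frac{\sigma_{\min}(G)}{1+\delta/2}<|\zeta|<\frac{\sigma_{\max}(G)}{1-\delta/2}.$$
Therefore $\int_\Omega|\zeta|^{-2}\le2\pi(\log\kappa+2\delta)$, where the integral is with respect to area.

The function $\chi=(1-4\psi^2/\delta^2)_+$ is Lipschitz, is compactly supported in $U$, and equals $1$ at each eigenvalue. Integration by parts gives
$$2\pi n=-\int\nabla\chi\cdot\nabla\log\psi-\int\chi F
=\int_\Omega\Bigl(\frac8{\delta^2}|\nabla\psi|^2-\chi F\Bigr)
\le\frac{18+16/3}{\delta^2}\int_\Omega|\zeta|^{-2}.$$
This proves the first inequality. The second follows from $48\delta\le n\delta^2/2+48^2/(2n)$. ∎

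*Part 1.* For a real skew-symmetric $K$, put $W=P_2^{-\top}KP_2^{-1}P_1Q_1^{-1}$. Then
$$X_1=(P_2^{-1}P_1)^\top K(P_2^{-1}P_1)\ \text{ is skew-symmetric},\qquad X_2=KL .$$
Apply Lemma 8 to $G=L^\top$, which gives $\delta^2\le48^2/\Phi$. It now suffices to find such a $K\ne0$ of rank at most $4$ with
$$\mathcal E(KL)\le16\delta^2\|KL\|^2.\tag{2}$$
If $\delta>1/2$, any $K$ of rank two works, because $\mathcal E(X)\le4\|X\|^2$ for $X$ of rank two.

Suppose $\delta\le1/2$. The ratio $\sigma_2(\zeta)/|\zeta|$ tends to $\infty$ at $0$ and to $1$ at $\infty$, so its infimum is attained at some $\zeta$. Choose orthonormal $x,y\in\mathbb C^n$ with
$$L^\top x=\zeta x+x',\qquad L^\top y=\zeta y+y',\qquad\|x'\|,\|y'\|\le\delta|\zeta| .$$
For $K_0=xy^\top-yx^\top$ we have $K_0L=\zeta K_0+B$, where $B=xy'^\top-yx'^\top$. Here $\|K_0\|^2=2$, $\|B\|^2\le2\delta^2|\zeta|^2$ and $|\operatorname{tr}B|\le2\delta|\zeta|$. Consequently
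$$\mathcal E(K_0L)=\mathcal E(B)\le8\delta^2|\zeta|^2,\qquad\|K_0L\|^2\ge2(1-\delta)^2|\zeta|^2 .$$
Both $\mathcal E$ and $\|\cdot\|^2$ are sums of their values on real and imaginary parts, and $L$ is real. So one of $K=\operatorname{Re}K_0$ and $K=\operatorname{Im}K_0$ is nonzero and satisfies
$$\mathcal E(KL)\le\frac{4\delta^2}{(1-\delta)^2}\|KL\|^2 .$$
This implies (2).

If $L$ is orthogonal, two of its eigenvalues are within arc length $2\pi/n$ and have orthonormal eigenvectors. Their midpoint on the circle gives $\delta\le\pi/n$, and hence the explicit bound in §4.

*Part 2.* Let two sites each feed both $i$ and $j$. Take $P_1=Q_1=I$, $P_2=D^{-\top}$ and $Q_2=D^\top$, where $D$ is a real normal matrix chosen below. Then $L=(D^2)^\top$, $X_1=W$ and $X_2=D^{-1}WD^\top$.

Let $m$ be the least odd integer that is at least $\min\{n,\sqrt{n/\log\kappa}\}$, reading the minimum as $n$ when $\kappa=1$. The minimum is at least $1$, so $m^2\le18\Phi$. Consider the points
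$$\exp\frac{\ell+2\pi\mathrm i\ell'}{2m},\qquad\ell,\ell'\in\mathbb Z,\quad0\le\ell\le m\log\kappa,\quad|\ell'|<m/2 .$$
There are at least $\max\{m,m^2\log\kappa\}\ge n$ of them. They are closed under conjugation and include $1$, so we can select a conjugation-closed subset $\mu_1,\dots,\mu_n$. Let $D$ have these eigenvalues, with orthonormal eigenvectors $e_1,\dots,e_n\in\mathbb C^n$. Then $L$ has condition number at most $\kappa$.

Write $W=\sum w_{ab}e_ae_b^\top$. The matrices $e_ae_b^\top$ are orthonormal, and both energies, after dropping the nonnegative trace terms from $E_\Pi$, split over unordered pairs $\{a,b\}$. Each diagonal term has ratio $1/2$.

For $a\ne b$, order the pair so that $t=\mu_b/\mu_a$ has $|t|\ge1$. Then $t^{-2}$ either has modulus at most $e^{-1/m}$ or is a nontrivial $m$th root of unity. In both cases $|1-t^{-2}|\ge1/(2m)$. Put $w=w_{ab}$ and $w'=w_{ba}$. The pair contributes $|\alpha|^2+|\beta|^2$ to $2E_\Pi$, where
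$$\alpha=w+w',\qquad\beta=tw+w'/t .$$
It contributes $|w|^2+|w'|^2+|tw|^2+|w'/t|^2$ to $2E_J$. Since $tw(1-t^{-2})=\beta-\alpha/t$,
$$|w|\le|tw|\le2m(|\alpha|+|\beta|),\qquad|w'/t|\le|w'|\le|\alpha|+|w| .$$
Summing over pairs gives $E_J\le C'm^2E_\Pi$ with $C'$ absolute. ∎

### B.3 Theorem 5

Put $U_\tau=P_\tau Q_\tau^\top$ and $R_\tau(W)=U_\tau W^\top U_\tau$. Each $R_\tau$ is an orthogonal involution of $\mathbb R^{n\times n}$. The matrix $X_\tau$ is orthogonally similar to $U_\tau^\top W$. With $Z=\sum_\tau R_\tau$, it follows that
$$E_J(W)=\|W\|^2,\qquad E_\Pi(W)=\|W\|^2+\frac1T\langle W,ZW\rangle+\frac1T\sum_\tau(\operatorname{tr}U_\tau^\top W)^2.\tag{3}$$

**Lemma 9.** Let $U_1,\dots,U_T$ be independent Haar orthogonal matrices, with $T\ge3$ fixed, and put $\rho=2\sqrt{T-1}$. For every $\varepsilon>0$, with probability tending to one, $\|Z\|_{\rm op}\le\rho+2\varepsilon$ and $Z$ has more than $T$ eigenvalues below $-\rho+\varepsilon$.

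*Deduction of Theorem 5.* Suppose first that the $U_\tau$ are independent and Haar, as they are for edge-disjoint treks. The norm bound and (3) give $E_\Pi\ge(1-(\rho+2\varepsilon)/T)E_J$. The span of the low eigenvectors contains a nonzero $W$ annihilating all $T$ traces in (3). For this $W$ we have $E_\Pi\le(1-(\rho-\varepsilon)/T)E_J$. Hence $r_{\max}\to T/(T-\rho)$.

We next show that any three treks give independent Haar matrices, even when they overlap. Ignoring orientation, treks are distinct simple paths from $i$ to $j$. Follow three of them from $i$ to the first site where they do not all take the same edge. Some edge there is taken by exactly one of them. The other two never use that edge, because they never return to this site.

So one of the three matrices contains a Haar factor absent from the other two, and it is Haar conditionally on all other weights. Of the remaining two treks, one has an edge absent from the other, and the same argument applies. The last matrix is a nonempty product of independent Haar matrices.

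For general $T$, the form $E_\Pi$ is the average of the corresponding forms over all triples of treks. A union bound over triples gives the first assertion, since $3/(3-2\sqrt2)=9+6\sqrt2$. ∎

*Proof of Lemma 9.* We follow the polynomial method [4, 5] and use three published facts.

**(a)** [10] The adjacency operator of the $T$-regular tree has norm $\rho$, and its spectral measure at the root has support $[-\rho,\rho]$.

**(b)** [11, Corollary 1.16] Let $w,w'$ be nontrivial words in a free group, evaluated at independent Haar orthogonal matrices. Then $\mathbb E[\operatorname{tr}w\operatorname{tr}w']$ converges to
$$\mathbf 1[w,w'\text{ are both squares}]+p\,\mathbf 1[w'\text{ is conjugate to }w^{\pm1}],$$
where $p$ is the largest integer such that $w$ is a $p$th power.

**(c)** [6, Theorems 2.1 and 3.1] Odd moments of the entries of a Haar orthogonal matrix vanish. A moment of order $2t$ is a sum, over pairings of the row indices and of the column indices, of Kronecker deltas times Weingarten weights. For $n\ge t$, each weight is a linear combination, with coefficients independent of $n$, of the functions $\prod_{(a,b)\in\lambda}(n+2b-a-1)^{-1}$, where $\lambda$ ranges over partitions of $t$.

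*Step 1: moments.* Expand $Z^{2\ell}$ into words in the involutions $R_\tau$. Words correspond to walks from the root of the $T$-regular tree, and reduced words correspond to their endpoints. Each closed walk contributes $n^2$ to the operator trace $\operatorname{Tr}Z^{2\ell}$.

A reduced word of length $2j>0$ has the form $vcv^{-1}$, where $c=c_1\cdots c_{2m}$, $m\ge1$, and cyclically adjacent letters of $c$ differ. Its operator trace is $\operatorname{tr}w\operatorname{tr}w'$, where
$$w=U_{c_1}U_{c_2}^{-1}U_{c_3}\cdots U_{c_{2m}}^{-1},\qquad w'=U_{c_1}^{-1}U_{c_2}U_{c_3}^{-1}\cdots U_{c_{2m}} .$$
By (b), the limiting expectation lies in $[0,2j+1]$. Both $w$ and $w'$ are cyclically reduced, so a nonzero limit forces a symmetry of the cyclic sequence $c$:

- If $w$ is a square, $c$ is invariant under rotation by $m$.
- If $w'$ is conjugate to $w$, the exponents force invariance under an odd rotation.
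- If $w'$ is conjugate to $w^{-1}$, $c$ is invariant under a reflection.

There are at most $4m$ such symmetries. Given one, $c$ is determined by $m+1$ cyclically consecutive letters, which leaves at most $T(T-1)^m$ choices. There are at most $(T-1)^{j-m}$ choices of $v$. Thus at most $4j^2T(T-1)^j$ endpoints at distance $2j$ contribute to the limit.

The sphere of radius $2j$ has at least $(T-1)^{2j}$ vertices, all reached by equally many walks of length $2\ell$. By (a), the squares of these counts sum to at most $\rho^{4\ell}$. Each count is therefore at most $\rho^{2\ell}(T-1)^{-j}$. We conclude that
$$\mathbb E\operatorname{Tr}Z^{2\ell}=a_\ell n^2+b_\ell+o(1),\qquad0\le a_\ell\le\rho^{2\ell},\qquad0\le b_\ell\le12T\ell^4\rho^{2\ell}.$$
By linearity, every even polynomial $h$ has $\mathbb E\operatorname{Tr}h(Z)=a(h)n^2+b(h)+o(1)$. Cauchy's coefficient estimates give
$$|a(h)|+|b(h)|\le C_{T,\varepsilon}\max_{x\in\mathbb C,\ |x|\le\rho+\varepsilon}|h(x)|.\tag{4}$$

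*Step 2: a uniform error bound.* Let $h$ be even, of degree $q\ge2$, with $|h|\le1$ on $[-T,T]$. By (c), for $n>2q$ the quantity $n^{-2}\mathbb E\operatorname{Tr}h(Z)$ is a rational function of $n$ whose denominator divides $n^2\prod_{|a|\le2q}(n+a)^q$. It is bounded by $1$ in absolute value. It therefore equals $\varphi(1/n)$, where
$$\varphi=\frac pg,\qquad g(x)=\prod_{a=1}^{2q}(1-a^2x^2)^q,$$
and both polynomials $p,g$ have degree at most $\Lambda=5q^2$.

Put $x_0=1/(4\Lambda^2)$. On $[0,x_0]$ we have $\frac12\le g\le1$. Markov's inequality on this interval gives $\|p'\|_\infty\le8\Lambda^4\|p\|_\infty$. Every point of the interval is within $x_0^2$ of some $1/n\le x_0$, and $|p(1/n)|\le1$. Hence $\|p\|_\infty\le1+\frac12\|p\|_\infty$, so $\|p\|_\infty\le2$.

Applying Markov's inequality repeatedly to $p$ and $g$ gives $\|\varphi'''\|_\infty\le C\Lambda^{12}$. Step 1 identifies the Taylor polynomial of $\varphi$ of order two as $a(h)+b(h)x^2$. Thus
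$$\bigl|\mathbb E\operatorname{Tr}h(Z)-a(h)n^2-b(h)\bigr|\le Cq^{24}/n\qquad(n\ge100q^4).\tag{5}$$

*Step 3: no outliers.* We may assume $\rho+2\varepsilon<T$. For an integer $m$, put
$$h_0(x)=1-\bigl(1-(x/T)^{2m}\bigr)^{K},\qquad K=\bigl\lceil(T/(\rho+2\varepsilon))^{2m}\bigr\rceil .$$
On $[-T,T]$ we have $0\le h_0\le1$, and $h_0\ge1-e^{-1}>e^{-1/2}$ wherever $|x|\ge\rho+2\varepsilon$. On the complex disc $|x|\le\rho+\varepsilon$,
$$|h_0(x)|\le\exp\Bigl(2\Bigl(\frac{\rho+\varepsilon}{\rho+2\varepsilon}\Bigr)^{2m}\Bigr)-1 .$$
Fix $m$ so that the right side is at most $e^{-3}$, and take $h=h_0^{\lceil\log n\rceil}$. Its degree is $O(\log n)$, so (4) and (5) give $\mathbb E\operatorname{Tr}h(Z)=O((\log n)^{24}/n)$. Since $\operatorname{Tr}h(Z)\ge0$, and an eigenvalue of modulus at least $\rho+2\varepsilon$ forces $\operatorname{Tr}h(Z)\ge(en)^{-1/2}$, such an eigenvalue has probability tending to zero.

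*Step 4: the lower edge.* An odd word acts as $W\mapsto AW^\top B$ with $A,B$ orthogonal. Its operator trace is $\operatorname{tr}(AB^\top)$, of modulus at most $n$. For a nonempty reduced even word, (b) and Cauchy–Schwarz give $\mathbb E|\operatorname{tr}w\operatorname{tr}w'|=O(1)$. So every normalised moment of $Z$ converges in probability to the corresponding moment of the tree. By (a), a positive fraction of the $n^2$ eigenvalues lie below $-\rho+\varepsilon$, with probability tending to one. ∎

### B.4 Theorem 6

**Lemma 10.** Let $v_1,\dots,v_N\in\mathbb R^n$ have algebraically independent coordinates over $\mathbb Q$. Let $p$ be a real polynomial of degree at most $\mu_c$ in its $c$th variable, and put $|\mu|=\sum_c\mu_c$. Then $p=0$ in each of the following cases.

1. $N\ge|\mu|$, and $p$ vanishes at all subset sums of the $v_a$.
2. $N\ge|\mu|+1$, and $p$ vanishes at all nonempty subset sums.

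*Proof.* In case 1, the evaluation matrix has entries that are integer polynomials in the $v_a$. Specialise $\mu_c$ of the vectors to the $c$th basis vector, for each $c$, and the rest to zero. The subset sums then form the grid $\prod_c\{0,\dots,\mu_c\}$, which determines $p$. Some maximal minor is therefore a nonzero integer polynomial, and it cannot vanish at algebraically independent values. In case 2, apply case 1 to $p(v_N+\cdot)$ and $v_1,\dots,v_{N-1}$. ∎

*Proof of Theorem 6.* Delete all sites other than $s$ and its descendants, since their states are zero. Blindness is a linear system whose coefficients are polynomial in the weights. It therefore suffices to find one choice of weights with no nonzero blind polynomial. Take every $M_e$ diagonal, with all the diagonal entries algebraically independent.

Say that a polynomial has *type* $\mu$ if, for each $c$, it is homogeneous of degree $\mu_c$ in the $c$th coordinates of all the sites together. Multiplying the donor by a diagonal matrix multiplies every $z_j$ by that matrix. So each component of fixed type of a blind polynomial is itself blind.

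Fix the donor $u=(1,\dots,1)$. Call a state *live* if every site other than $s$ has an open incoming edge. In a live state, each coordinate of each site is a nonempty sum of monomials in the weights, and so is nonzero.

Fix a live state and a site $j\in S\setminus\{s\}$. The coordinates of the sites before $j$ lie in the field generated by the weights of edges ending before $j$. Hence the vectors $M_ez_i$, over all edges $e=(i\to j)$, have algebraically independent coordinates. There are at least $d$ of these vectors. Switching the edges into $j$ moves $z_j$ through their subset sums and leaves earlier sites unchanged. Nonempty subsets keep the state live.

*Claim.* If $g$ is a polynomial in $(z_j)_{j\in S}$ of type $\mu$, with $|\mu|\le d-1$, and $g$ vanishes on all live states, then $g=0$.

We induct on the last site $j$ on which $g$ depends. If $g$ depends on no site but $s$, it is a multiple of the monomial $z_s^\mu$, and evaluation at $u$ gives $g=0$. Otherwise write $g=\sum_\beta g_\beta z_j^\beta$. By case 2 of Lemma 10, every $g_\beta$ vanishes on all live states. Each $g_\beta$ has type $\mu-\beta$ and involves only earlier sites, so it is zero. This proves the claim.

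Now suppose $f\ne0$ is blind and has type $\mu$ with $|\mu|\le d$. As above, $f$ cannot depend on $s$ alone. Let $j$ be the last site on which it depends, and write $f=\sum_\beta f_\beta z_j^\beta$. By case 1 of Lemma 10, every $f_\beta$ vanishes on all live states. For $\beta\ne0$, the degree of $f_\beta$ is at most $d-1$, so the claim gives $f_\beta=0$. Then $f$ does not depend on $j$, a contradiction.

*Optimality.* With two sites and $d-1$ parallel edges, the reachable set is a union of at most $2^{d-1}+1$ subspaces of dimension $n$. Restriction to this set has rank at most $(2^{d-1}+1)\binom{n+d}{d}$ on $\mathcal P_{\le d}$. The class has dimension $\binom{2n+d}{d}=(2^d+o(1))\binom{n+d}{d}$. The blind fraction is therefore at least $\frac12-2^{-d}-o(1)$. ∎
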